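\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\bX}{\mathbf X}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MVN}{MVN}
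\DeclareMathOperator{\Adv}{Adv}

\title{Variable selection under the sliced inverse model\\ without stepwise detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Liu (2014) proved that their stepwise procedure SIRI finds the relevant predictors of a normal sliced inverse model, provided that these can be detected one at a time and that the dimension $p$ grows more slowly than $\sqrt n$. We remove the detectability assumption and allow $p$ to be much larger than $n$. Suppose that there are at most $s$ relevant predictors and that each carries information at least $\delta$ given the others. With bounded eigenvalues and a fixed number of slices, a block stepwise procedure selects them exactly, in time quadratic in $p$, once $n\gtrsim s\log p/\delta$. This result does not require normality. Under normality, a search over seeds of $k$ predictors lowers the requirement to
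\[
n\gtrsim s\log p+\frac s\delta\Bigl(\frac{\log p}{k}+\sqrt{\frac{\log p}{k}}\Bigr),\qquad 1\le k\le s,
\]
at a cost proportional to $p^{k+1}$. When $s\le p^{1/2-\epsilon}$, we prove a lower bound for polynomial tests of degree $k\log p$ that matches the second term up to a constant. The results extend to a growing number of slices and to unknown $s$ and $\delta$.
\end{abstract}

\section{Introduction}

A group of predictors can be strongly related to a response although no member of the group shows any sign of it alone. Procedures that admit one predictor at a time do not see such a group, and a search over all groups is too expensive. We study how many observations, and how much computation, are needed to find the relevant predictors when nothing is assumed about the order in which they reveal themselves.

\subsection{Sliced inverse modeling and stepwise selection}

In the index model of Li (1991), a response $Y$ depends on $\bX=(X_1,\dots,X_p)^T$ through a few linear combinations and an unknown link. Sliced inverse regression avoids the link by cutting the range of $Y$ into slices $S_1,\dots,S_H$ and examining $\bX$ within each slice. To select variables with second-order effects, Jiang and Liu (2014) introduced the augmented model
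\begin{equation}\label{eq:model}
\begin{aligned}
\bX_{\cA}\mid Y\in S_h&\sim\MVN(\mu_{h,\cA},\Sigma_{h,\cA}),\\
\bX_{\cA^c}\mid \bX_{\cA},\,Y\in S_h&\sim\MVN(\alpha+\beta^T\bX_{\cA},\Sigma_0),
\end{aligned}
\end{equation}
where $\cA$ indexes the relevant predictors. Their procedure, SIRI, adds and deletes single predictors according to the sample version of
\begin{equation}\label{eq:D}
D^*_{j|\cC}=\log\sigma^2_{j|\cC}-\sum_{h=1}^H\pi_h\log\sigma^2_{h,j|\cC}.
\end{equation}
Here $\pi_h$ is the weight of slice $h$, and $\sigma^2_{j|\cC}$ and $\sigma^2_{h,j|\cC}$ are the pooled and within-slice residual variances in the linear regression of $X_j$ on $\bX_{\cC}$.

Their main consistency result, Theorem~2, assumes bounded eigenvalues and two further things. The first is \emph{stepwise detectability}, which ensures that for every $\cC\not\supset\cA$ some single predictor has $D^*_{j|\cC}\ge cn^{-\kappa}$. The second is
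\begin{equation}\label{eq:JL}
p=O(n^\rho),\qquad 2\rho+2\kappa<1.
\end{equation}

\subsection{Introducing block SIRI}\label{sec:intro}

Take two slices and two groups of $q$ predictors each. Let $W$ be a $q\times q$ matrix of signs with $WW^T=qI$, let $q\gamma^2\le1/4$, and suppose that
\begin{equation}\label{eq:ex}
\bX_{\cA}\mid Y\in S_h\sim\MVN\left(0,\begin{pmatrix}I&(-1)^h\gamma W\\(-1)^h\gamma W^T&I\end{pmatrix}\right).
\end{equation}
The remaining predictors are independent standard normal noise. Each relevant predictor matters given the others, since $D^*_{j|\cA\setminus\{j\}}=-\log(1-q\gamma^2)$. Yet $D^*_{j|\varnothing}=0$ for all $j$, so SIRI has nothing to start from. The case $q=1$ is essentially Example~2 of Jiang and Liu (2014). For large $q$, even a pair of predictors shows only about a fraction $1/q$ of the effect of one of its members. In the general model there is a further difficulty: redundant predictors are correlated with relevant ones and can look more promising than they do.

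\medskip\noindent\textit{The block SIRI algorithm, in outline.}
\begin{itemize}
\item Within each slice, regress the unselected predictors on the selected ones. For each pair of unselected predictors, measure how much their residual covariance changes across slices.
\item Score a predictor by combining its own effect, its strongest pairs, and its pairs with a \emph{seed} of at most $k$ predictors. Each seed proposes a block of predictors with high scores. Add the most informative block.
\item After a fixed number of additions, delete the predictors whose contribution is below a threshold. Halve the working level and repeat.
\end{itemize}

Let $|\cA|\le s$ and $D^*_{j|\cA\setminus\{j\}}\ge\delta$ for all $j\in\cA$. Theorem~\ref{thm:main} shows that, for fixed $H$, exact selection is possible with $O(np^2\log n)$ operations when
\[
n\gtrsim s\log p+\frac{\min\{s\log p,\sqrt{p\log p}\}}{\delta}.
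\]
For $s\asymp n^\eta$ with $\eta<1$, stepwise detectability can therefore be dropped and \eqref{eq:JL} can be replaced by
\begin{equation}\label{eq:new}
\kappa+\min(\eta,\rho/2)<1.
\end{equation}
The same theorem shows how larger seeds reduce the sample size. Theorem~\ref{thm:subg} removes normality for $k=1$. Theorem~\ref{thm:lower} gives lower bounds for polynomial tests that match both the boundary \eqref{eq:new} and the dependence on $k$.

\subsection{Related work}

Selection through conditional means in high dimensions is studied by Kolar and Liu (2015), Neykov, Lin and Liu (2016) and Lin, Zhao and Liu (2018). These methods have no signal in \eqref{eq:ex}. Trace pursuit [Yu, Dong and Zhu (2016)] and SODA [Li and Liu (2019)] use second-order information but move one predictor at a time. The theory for SODA permits nonnormal predictors and polynomial growth of $p$. It keeps a stepwise detectability condition, with $s$ bounded and effects of constant size. Fan et al.\ (2015) screen for interactions after estimating the full precision matrices.

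The closest guarantees known to us that need neither detectability nor sparse precision matrices come from estimating a difference of precision matrices directly [Zhao, Cai and Li (2014)]. Jiang, Wang and Leng (2018) recover its support under an irrepresentability condition when $n\gg d^4\log p$, where $d$ is the largest number of nonzero entries in a row. Cai and Zhang (2021) obtain squared Frobenius error of order $s_1\log p/n$ when the difference has $s_1$ nonzero entries and bounded Frobenius norm. In \eqref{eq:ex}, $d\asymp s$, $s_1\asymp s^2$, and a relevant row has squared norm of order $\delta$. Their error bound thus guarantees selection for $n\gtrsim s^2\log p/\delta$. We save a factor $s$.

Several ingredients of our procedure have precedents. Ding et al.\ (2024) and Holtzman, Soffer and Vilenchik (2020) enumerate seeds to trade time for observations in sparse principal component analysis, and the former also give low-degree lower bounds. They treat a rank-one spike with entries of comparable size on an identity background. Here the signal has arbitrary rank and entry sizes, and the background is unknown. Keeping only the strongest pairs resembles covariance thresholding [Krauthgamer, Nadler and Vilenchik (2015)]. Alternating block additions with pruning follows Needell and Tropp (2009), and decreasing thresholds are used by Ndaoud (2020). Cross products of independent observations are a standard way to estimate squared distances without bias; see Li and Chen (2012).

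Section~\ref{sec:method} defines the statistics and the procedure. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:impl} treats unknown $s$ and $\delta$. Section~\ref{sec:concl} discusses limitations. The Appendix contains the proofs.

\section{Variable selection via block additions and deletions}\label{sec:method}

Let $p,H\ge2$. The slices are fixed and we condition on the slice labels. Each slice contains $2N$ independent observations, so that $n=2HN$ and $\pi_h=1/H$; Remark~\ref{rem:compare} treats unequal slices. Write $\E_h$, $\mu_h$ and $\Sigma_h$ for the expectation, mean and covariance matrix of $\bX$ in slice $h$. This section uses only the following consequence of \eqref{eq:model}:
\begin{equation}\label{eq:moment}
\E_h(\bX_{\cA^c}\mid\bX_{\cA})=\alpha+\beta^T\bX_{\cA},\qquad
\Cov_h(\bX_{\cA^c}\mid\bX_{\cA})=\Sigma_0 .
\end{equation}

\begin{condition}\label{c:eig}
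For a known $\tau\ge2$ and every $h$, the eigenvalues of $\Sigma_h$ lie in $[1/\tau,\tau]$ and $\|\mu_h\|^2\le\tau$.
\end{condition}

From now on constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\tau$ unless stated otherwise.

\subsection{Measuring the information in a block}

Define $F(\varnothing)=0$ and
\[
F(\cC)=\log\det\Cov(\bX_{\cC})-\frac1H\sum_{h=1}^H\log\det\Cov_h(\bX_{\cC}),\qquad
R(\cC)=F(\{1,\dots,p\})-F(\cC),
\]
where $\Cov$ refers to the pooled distribution. Then $D^*_{j|\cC}=F(\cC\cup\{j\})-F(\cC)$, and $R(\cC)$ is the information that $\cC$ leaves out. For vectors or matrices indexed by slices, put
\[
\cov(a_h,b_h)=\frac1H\sum_{h=1}^H\langle a_h-\bar a,\,b_h-\bar b\rangle,\qquad \var(a_h)=\cov(a_h,a_h),
\]
with the Euclidean or Frobenius inner product.

Let $X_0\equiv1$, $\cC_0=\cC\cup\{0\}$ and $G_{h,\cC}=\E_h(\bX_{\cC_0}\bX_{\cC_0}^T)$. Regress $\bX_{\cC^c}$ on $\bX_{\cC_0}$ in slice $h$. Let $B_{h,j}$ be the coefficient vector for $X_j$ and $V_h$ the residual covariance matrix. For distinct $i,j\notin\cC$, set
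\[
g_{ij|\cC}=\var(V_{h,ij}),\qquad g_{jj|\cC}=\var(V_{h,jj})+\var(B_{h,j}).
\]
For $j\in\cC$, let $\omega_{h,j}$ be row $j$ of $G_{h,\cC}^{-1}$ and set $w_{j|\cC}=\var(\omega_{h,j})$. We write $g_{\cC}(E)$ for the sum of $g_{ij|\cC}$ over a set $E$ of ordered pairs, and $w_{\cC}(\cJ)$ for the sum of $w_{j|\cC}$ over $\cJ$.

\begin{proposition}\label{prop}
Under \eqref{eq:moment} and Condition~\ref{c:eig}, there is an integer $K\ge2$, depending only on $\tau$, such that for all disjoint $\cC,\cJ$ and $\cU=\cC\cup\cJ$,
\begin{align}
K^{-1}g_{\cC}(\cJ\times\cJ)&\le F(\cU)-F(\cC)\le K g_{\cC}(\cJ\times\cJ),\label{eq:add}\\
K^{-1}w_{\cU}(\cJ)&\le F(\cU)-F(\cC)\le K w_{\cU}(\cJ),\label{eq:del}\\
K^{-1}\sum_{j\in\cA\setminus\cC}D^*_{j|\cA\setminus\{j\}}&\le R(\cC)\le K\sum_{j\in\cA\setminus\cC}D^*_{j|\cA\setminus\{j\}}.\label{eq:rem}
\end{align}
\end{proposition}

Up to a factor that does not depend on the size of the block, the gain from adding a block is a sum over pairs, and the loss from deleting one is a sum over single predictors.

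To estimate these quantities, split each slice into two halves of size $N$. In each half, let $\wh B_{h,j}$ be the least squares estimate and $\wh V_h$ the matrix of residual cross products divided by $N-|\cC|-1$. Let $\wh\omega_{h,j}$ be $N-|\cC|-2$ times row $j$ of $(\mathbb X_{\cC_0}^T\mathbb X_{\cC_0})^{-1}$, where $\mathbb X$ is the data matrix of that half. Define $\wh g$ and $\wh w$ by replacing each $\var(a_h)$ with $\cov(\wh a_h^{(1)},\wh a_h^{(2)})$, where the superscript indicates the half. Under \eqref{eq:model} all these estimates are unbiased.

\subsection{The selection procedure}\label{sec:alg}

The inputs are an integer $1\le s\le p$, a number $\delta>0$ and a seed size $k\in\{0,1,\dots,s\}$. Put
\[
L=108K^2,\qquad \varepsilon=1/(12K^3),\qquad \ell=\lceil12K^2\log(1/\varepsilon)\rceil .
\]
For $1\le m\le s$, let $k_m=\min(k,m)$. A \emph{seed} is a set $\cT\subset\cC^c$ with $|\cT|\le k_m$. If $k\ge1$, let $d=\lceil Lm/k_m\rceil$ and give each $j\notin\cC$ the score
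\begin{equation}\label{eq:score}
\wh z_{\cT}(j)=\wh g_{jj|\cC}
+\max_{\substack{\cI\subset\cC^c\setminus\{j\}\\|\cI|\le d}}\ \sum_{i\in\cI}\wh g_{ij|\cC}
+\frac m{k_m}\sum_{i\in\cT\setminus\{j\}}\wh g_{ij|\cC}.
\end{equation}
If $k=0$, the only seed is empty and we use instead $\wh z_{\varnothing}(j)=\sum_{i\notin\cC}\wh g_{ij|\cC}$. This version is intended for large $s$. Ties are broken arbitrarily.

\begin{itemize}
\item \textit{Step} 0. Set $\cC=\varnothing$ and $r=s\log(2\tau^2)$.
\item \textit{Step} 1. Set $m=\min\{s,\lfloor Kr/\delta\rfloor\}$. If $m=0$, return $\wh\cA=\cC$.
\item \textit{Step} 2 (addition, performed $\ell$ times). For each seed $\cT$, let $\cJ_{\cT}$ consist of the $Lm$ unselected predictors with the largest scores, or all of them if fewer remain. Add to $\cC$ a block $\cJ_{\cT}$ that maximizes $\wh g_{\cC}(\cJ_{\cT}\times\cJ_{\cT})$.
\item \textit{Step} 3 (deletion). Replace $\cC$ by $\{j\in\cC:\wh w_{j|\cC}>\varepsilon r/m\}$. Halve $r$ and go to Step~1.
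\end{itemize}
The procedure stops with an empty output if $|\cC|>N/2$ or if a required inverse does not exist.

The second term in \eqref{eq:score} finds predictors whose effect is concentrated on a few partners. The third finds those whose effect is spread over many partners, because a small sample of the missing predictors then represents it well.

\section{Theoretical results}\label{sec:theory}

\subsection{Selection consistency without stepwise detectability}\label{sec:upper}

\begin{definition}
The set $\cA$ is \emph{$\delta$-minimal} if $D^*_{j|\cA\setminus\{j\}}\ge\delta$ for every $j\in\cA$.
\end{definition}

Under \eqref{eq:model}, $D^*_{j|\cA\setminus\{j\}}=0$ exactly when the model still holds with $j$ removed from $\cA$. The definition is thus a quantitative form of identifiability. For $u\ge\log(pH)$, put
\[
\Psi_0(s)=u+\sqrt{Hpu},\qquad
\Psi_k(s)=\frac{su}k+s\sqrt{\frac{Hu}k}\quad(1\le k\le s).
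\]

\begin{theorem}\label{thm:main}
Assume model \eqref{eq:model} and Condition~\ref{c:eig}, and let $\cA$ be $\delta$-minimal with $|\cA|\le s$. There is a constant $K_0$, depending only on $\tau$, such that for every $k\in\{0,\dots,s\}$ and $u\ge\log(pH)$, the inequality
\begin{equation}\label{eq:n}
n\ge K_0\Bigl\{Hsu+\frac{\Psi_k(s)}\delta\Bigr\}
\end{equation}
implies $\Pr(\wh\cA=\cA)\ge1-e^{-u}$. The procedure uses $O(np^{1+\max(k,1)}\log n)$ arithmetic operations.
\end{theorem}

No sparsity is required of $\beta$, $\Sigma_0$ or the precision matrices. For fixed $H$, $s\asymp n^\eta$ and $\delta\asymp n^{-\kappa}$, the choice $k=1$ permits $\log p=o(n^{1-\eta-\kappa})$ without preliminary screening.

\begin{remark}\label{rem:compare}
The hypotheses of Theorem~2 of Jiang and Liu (2014), with their fixed slicing scheme, imply those of Theorem~\ref{thm:main}. Stepwise detectability at $\cC=\cA\setminus\{j\}$ gives an $i$ with
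\[
cn^{-\kappa}\le D^*_{i|\cC}\le R(\cC)=D^*_{j|\cA\setminus\{j\}}.
\]
Unequal slices can be made equal by discarding observations. This reduces \eqref{eq:D} by at most a factor $H$, because
\[
D^*_{j|\cC}=\min_{b,\,v>0}\sum_h\pi_h\Bigl\{\frac{\E_h(X_j-b^T\bX_{\cC_0})^2}{v}-1-\log\frac{\sigma^2_{h,j|\cC}}v\Bigr\}
\]
and each expression in braces is nonnegative. Their bound on $\Cov(\bX)$ bounds $\|\mu_h\|$ when $\bX$ is centered. Since $p=o(n)$ under \eqref{eq:JL}, centering at the mean of a held-out half of the data suffices. Finally, \eqref{eq:JL} implies \eqref{eq:n} for large $n$ with $k=1$ and $u=\log n$, even if $s=p$.
\end{remark}

\subsection{Selection consistency without normality}\label{sec:subg}

\begin{condition}\label{c:subg}
$\E_h\exp\{a^T(\bX-\mu_h)\}\le\exp(\tau\|a\|^2/2)$ for all $h$ and all $a\in\mathbb R^p$.
\end{condition}

\begin{theorem}\label{thm:subg}
Assume \eqref{eq:moment} and Conditions~\ref{c:eig} and~\ref{c:subg}, and let $\cA$ be $\delta$-minimal with $|\cA|\le s$. There is a constant $K_0'$ such that, if $u\ge\log(pH)$ and $n\ge K_0'Hsu(1+1/\delta)$, the procedure with $k=1$ satisfies $\Pr(\wh\cA=\cA)\ge1-e^{-u}$.
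\end{theorem}

\begin{example}
Let $\bX$ be centered normal, with eigenvalues bounded away from zero and infinity. Let $Y$ be any function of $\bX_{\cA}$ and independent noise, and take a fixed number of slices of equal probability. Model \eqref{eq:model} generally fails, but \eqref{eq:moment} holds. Within a slice, a unit projection of $\bX$ has density at most $H$ times a normal density. It therefore has sub-Gaussian tails and variance bounded below, so Conditions~\ref{c:eig} and~\ref{c:subg} hold. Theorem~\ref{thm:subg} thus covers every such index model whose relevant set is $\delta$-minimal. In this setting $\delta$-minimality also requires the effects to be visible in the first two inverse moments.
\end{example}

\subsection{Lower bounds for polynomial tests}\label{sec:lower}

Let $Q$ be the law of the data when $\bX\sim\MVN(0,I)$ in every slice, so that $\cA=\varnothing$. Let $\Theta(s,\delta)$ be the class of models \eqref{eq:model} that satisfy Condition~\ref{c:eig} with $\tau=2$ and have a $\delta$-minimal $\cA$ with $1\le|\cA|\le s$. A uniformly consistent selector distinguishes $Q$ from any mixture $P$ over $\Theta(s,\delta)$. Following Hopkins (2018) and Kunisky, Wein and Bandeira (2022), define
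\[
\Adv_D=\sup_f\frac{\E_Pf-\E_Qf}{\sqrt{\Var_Qf}},
\]
where $f$ ranges over nonconstant polynomials of degree at most $D$ in the $np$ observed predictor values. Let $\Adv_\infty^2$ be the $\chi^2$ divergence of $P$ from $Q$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\delta_0,K_*>0$ with the following property. For $2\le s\le p$ and $0<\delta\le\delta_0$, there is a mixture $P$ over $\Theta(s,\delta)$ such that, for all $0<D\le\infty$,
\[
\Adv_D^2\le\exp\Bigl\{\frac{2s^2}p\bigl(e^{\min(2\sqrt{D\Lambda},\,s\Lambda)}-1\bigr)\Bigr\}-1,
\qquad
\Lambda=K_*\min\Bigl\{\frac{n\delta}s,\ \frac{n^2\delta^2}{Hs^2}\Bigl(1+\frac{Hs}n\Bigr)\Bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor:trade}
Fix $0<\epsilon<1/2$. Let $p\to\infty$ with $H\le p$, $2\le s\le p^{1/2-\epsilon}$, $1\le k\le s$, $\delta\le\delta_0$ and $u=\log(pH)$. There is $c>0$, depending only on $\epsilon$, such that
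\[
Hs\le n\le c\,\Psi_k(s)/\delta
\]
implies $\Adv_{k\log p}\to0$. If $k=s$, it implies $\Adv_\infty\to0$, so that no selector is uniformly consistent.
\end{corollary}

The corollary matches \eqref{eq:n} up to a constant, simultaneously in $s$, $p$, $\delta$, $H$ and $k$, whenever the second term of \eqref{eq:n} dominates. This is the case for $\delta\lesssim(Hk)^{-1}+(Hku)^{-1/2}$, and hence for all $\delta\le\delta_0$ if $H$ and $k$ are fixed.

\begin{corollary}\label{cor:phase}
Fix $H$. Let $p\asymp n^\rho$, $s\asymp n^\eta$ and $\delta\asymp n^{-\kappa}$, where $2\le s\le p$, $\rho>0$, $0\le\eta<1$ and $\kappa\ge0$.
\begin{enumerate}
\item[(i)] If $\kappa+\min(\eta,\rho/2)<1$, then under the model assumptions of Theorem~\ref{thm:main} the procedure is consistent for $k=0$ or for $k=1$.
\item[(ii)] If $\kappa+\min(\eta,\rho/2)>1$, there are $c>0$ and mixtures over $\Theta(s,\delta)$ with $\Adv_{n^c}\to0$.
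\end{enumerate}
\end{corollary}

Degree $k\log p$ is a customary proxy for running time $p^{O(k)}$. This correspondence is heuristic, and general formulations of it have counterexamples [Mao (2026)]. For finite $D$, our lower bounds are theorems about polynomials and only evidence about arbitrary algorithms.

\section{Implementation issues: Unknown sparsity and signal strength}\label{sec:impl}

The inputs $s$ and $\delta$ can be eliminated by pairwise comparisons, in the spirit of Lepski (1991). Fix $k\ge1$ and $u\ge\log(pH)$. Suppose that $4H$ divides $n$, and divide each slice into two equal parts.
\begin{itemize}
\item On the first part, run the procedure for every $s'\le p$ with $4K_0Hs'u\le n$ and each $k'\in\{0,\min(k,s')\}$, using $\delta'=4K_0\Psi_{k'}(s')/n$. An output of size at most $s'$ is a \emph{candidate}.
\item Compute $\wh w$ from the second part. A candidate $\cC$ is \emph{refuted} if, for some candidate $\cC'$, some $j\in\cC'\setminus\cC$ and $\cU=\cC\cup\cC'$,
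\[
\wh w_{j|\cU}>\lambda_{\cU}:=12K_1\bigl(u+\sqrt{H|\cU|u}\bigr)/n,
\]
where $K_1$ is the constant of Lemma~\ref{lem:conc}.
\item Return a smallest unrefuted candidate, or $\varnothing$ if there is none.
\end{itemize}
The running time increases by a factor polynomial in $n$.

\begin{theorem}\label{thm:adapt}
Assume model \eqref{eq:model} and Condition~\ref{c:eig}. Let $\cA$ be $\delta$-minimal and put $s=\max(|\cA|,1)$. There is a constant $K_0''$ such that this rule returns $\cA$ with probability at least $1-2e^{-u}$ whenever
\[
n\ge K_0''\bigl[Hsu+\delta^{-1}\min\{\Psi_0(s),\Psi_{\min(k,s)}(s)\}\bigr].
\]
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

Under bounded eigenvalues, a quantitative identifiability condition is enough for exact selection in polynomial time under the sliced inverse model. The procedure differs from SIRI, as example \eqref{eq:ex} requires, and its cost is quadratic in $p$, whereas a step of SIRI is linear. Already for $q=1$, the example asks for one correlated pair among $p$ variables. Subquadratic algorithms for that problem use fast matrix multiplication [Valiant (2015)].

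Our constants depend on $\tau$ and are too conservative for direct use, and we make no claim about numerical performance. We have not shown that the term $Hsu$ in \eqref{eq:n} is necessary when it dominates. For $s$ near or above $\sqrt p$, the upper and lower bounds agree only in their exponents. Finally, the lower bounds concern the whole class $\Theta(s,\delta)$. Under an additional assumption, such as the individual detectability that Jiang and Liu (2014) use for screening, fewer observations may suffice.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

For matrices, $\|\cdot\|$ is the operator norm. The identities
\begin{equation}\label{eq:lip}
MP-M'P'=(M-M')P+M'(P-P'),\qquad M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}
\end{equation}
show that a fixed composition of products, inverses and submatrices is Lipschitz in both the operator and the Frobenius norm. The constant does not depend on the dimensions, provided that all factors and inverses have bounded operator norm. This applies to inverses, regression coefficients and Schur complements of second-moment matrices whose eigenvalues are $\asymp1$. Every $G_{h,\cU}$ is such a matrix, being a principal submatrix of
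\begin{equation}\label{eq:factor}
\begin{pmatrix}1&0\\\mu_h&I\end{pmatrix}
\begin{pmatrix}1&0\\0&\Sigma_h\end{pmatrix}
\begin{pmatrix}1&\mu_h^T\\0&I\end{pmatrix}.
\end{equation}

We also use three standard facts.
\begin{enumerate}
\item[(F1)] Let $\wh G$ be the sample second-moment matrix of $N$ independent copies of a vector in $\mathbb R^a$ with bounded sub-Gaussian norm and second-moment matrix $G$. If $a+x\le N$, then $\|\wh G-G\|\lesssim\sqrt{(a+x)/N}$ with probability at least $1-2e^{-x}$. Also, a $q\times q$ matrix of independent signs has norm $O(\sqrt q)$ with probability at least $1/2$ [Vershynin (2012), Theorem~5.39 and Remark~5.40].
\item[(F2)] A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun's theorem).
\item[(F3)] If $Z$ is a standard normal vector and $f$ is real and $b$-Lipschitz, then $\E e^{f(Z)-\E f(Z)}\le e^{b^2/2}$ [Boucheron, Lugosi and Massart (2013), Theorem~5.5].
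\end{enumerate}

\subsection{Proof of Proposition~\ref{prop} in Section~\ref{sec:method}}

Let $B_h$ and $V_h$ be the coefficient matrix and residual covariance matrix of $\bX_{\cJ}$ on $\bX_{\cC_0}$ in slice $h$. Let $B_*$ be the pooled coefficient matrix. The pooled residual covariance matrix is $\bar V+\Xi$, where
\[
\bar V=\frac1H\sum_hV_h,\qquad \Xi=\frac1H\sum_h(B_h-B_*)^TG_{h,\cC}(B_h-B_*).
\]
Since $B_*$ minimizes the trace of the last expression, $\tr\Xi\asymp\var(B_h)$. By the Schur determinant formula,
\[
F(\cU)-F(\cC)=\bigl\{\log\det(\bar V+\Xi)-\log\det\bar V\bigr\}
+\Bigl\{\log\det\bar V-\frac1H\sum_h\log\det V_h\Bigr\}.
\]
We have $\tau^{-1}I\preceq V_h\preceq\tau I$ and $\bar V+\Xi\preceq\Cov(\bX_{\cJ})\preceq2\tau I$. The first term is therefore
\[
\int_0^1\tr\{(\bar V+t\Xi)^{-1}\Xi\}\,dt\asymp\tr\Xi.
\]
The second derivative of $-\log\det$ at $V$ in a symmetric direction $M$ is $\|V^{-1/2}MV^{-1/2}\|_F^2$. Taylor's formula at $\bar V$ then shows that the second term is $\asymp\var(V_h)$. Since $g_{\cC}(\cJ\times\cJ)=\var(B_h)+\var(V_h)$, this proves \eqref{eq:add}. In particular, $F$ is nondecreasing.

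The rows of $G_{h,\cU}^{-1}$ indexed by $\cJ$ form the matrix $(-V_h^{-1}B_h^T,\ V_h^{-1})$. By \eqref{eq:lip}, this matrix and $(B_h,V_h)$ are Lipschitz functions of each other. As $\var(a_h)=(2H^2)^{-1}\sum_{h,h'}\|a_h-a_{h'}\|_F^2$, we obtain $w_{\cU}(\cJ)\asymp\var(B_h)+\var(V_h)$, which gives \eqref{eq:del}.

Now let $\cU\supset\cA$. By \eqref{eq:moment}, the coefficients $B$ and residual covariance $V$ of $\bX_{\cU\setminus\cA}$ on $\bX_{\cA_0}$ do not depend on $h$. Hence $F(\cU)=F(\cA)$ by \eqref{eq:add}. Moreover,
\[
G_{h,\cU}^{-1}=\begin{pmatrix}G_{h,\cA}^{-1}&0\\0&0\end{pmatrix}
+\begin{pmatrix}-B\\I\end{pmatrix}V^{-1}(-B^T,\ I).
\]
Thus $w_{j|\cU}=w_{j|\cA}$ for $j\in\cA$, and $w_{j|\cA}\asymp D^*_{j|\cA\setminus\{j\}}$ by \eqref{eq:del}. Applying \eqref{eq:del} with $\cJ=\cA\setminus\cC$ proves \eqref{eq:rem}, after enlarging $K$.\qed

\subsection{Proof of Theorem~\ref{thm:main} in Section~\ref{sec:upper}}

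Let $z_{\cT}(j)$ be the score with $g$ in place of $\wh g$, and write $z_{\cT}(\cJ)$ and $\wh z_{\cT}(\cJ)$ for sums over $\cJ$. Put
\[
\zeta=\varepsilon^2/(42K^2),\qquad L_1=\ell L+2.
\]
Let $\mathcal E$ be the event that the estimates below exist and satisfy
\begin{equation}\label{eq:acc}
|\wh v-v|\le v/2+\zeta m\delta/K
\end{equation}
for all $1\le m\le s$, all $\cC$ with $|\cC\triangle\cA|\le L_1m$ and all $\cJ$ with $|\cJ|\le L_1m$, in each of these cases:
\begin{itemize}
\item $v=z_{\cT}(\cJ)$, where $\cJ\subset\cC^c$ and $\cT$ is any seed;
\item $v=g_{\cC}(\cJ\times\cJ)$, where $\cJ\subset\cC^c$;
\item $v=w_{\cC}(\cJ)$, where $\cJ\subset\cC$.
\end{itemize}
During the procedure $m\le Kr/\delta$, so the additive error in \eqref{eq:acc} is at most $\zeta r$. We first show that the procedure succeeds on $\mathcal E$, and then bound the probability of $\mathcal E$. Lemmas~\ref{lem:seed} and~\ref{lem:det} do not use normality.

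\begin{lemma}\label{lem:seed}
Suppose that $\cM=\cA\setminus\cC$ satisfies $1\le|\cM|\le m$. Put $R=R(\cC)$ and $\deg(j)=\sum_{i\in\cM}g_{ij|\cC}$. There is a seed $\cT$ with
\[
z_{\cT}(\cC^c)\le4KR,\qquad \sum_{j\in\cM}\{\deg(j)-2z_{\cT}(j)\}_+\le3KR/L.
\]
\end{lemma}

\begin{proof}
Write $g_{ij}=g_{ij|\cC}$. By \eqref{eq:add}, $\sum_{i,j\notin\cC}g_{ij}\le KR$. This settles the case $k=0$, in which $\deg(j)\le z_\varnothing(j)$.

Let $k\ge1$. Pad $\cM$ with dummy elements to size $m$, draw $k_m$ elements uniformly without replacement, and let $\cT$ consist of those that lie in $\cM$. The first two terms of the score, summed over $j\notin\cC$, total at most $KR$. The sum of the third terms has expectation at most $KR$. By Markov's inequality, the first assertion holds with probability at least $2/3$.

Fix $j\in\cM$. Let $t_j$ be the second term of its score, that is, the sum of its $d$ largest off-diagonal weights. Call $i\in\cM\setminus\{j\}$ \emph{light} if it is not among these $d$ indices. A light index has $g_{ij}\le t_j/d$. Put
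\[
y_j=\sum_{i\text{ light}}g_{ij},\qquad \widetilde y_j=\frac m{k_m}\sum_{i\in\cT,\ i\text{ light}}g_{ij}.
\]
Then $\E\widetilde y_j=y_j$. The sampling indicators have nonpositive covariances, so
\[
\Var\widetilde y_j\le\frac m{k_m}\sum_{i\text{ light}}g_{ij}^2\le\frac{m\,t_jy_j}{k_md}\le\frac{t_jy_j}L.
\]
Since $\deg(j)\le g_{jj}+t_j+y_j$, we have $\deg(j)-2z_{\cT}(j)\le y_j-2\widetilde y_j$. The right side is zero if $y_j=0$, and is at most $(\widetilde y_j-y_j)^2/y_j$ otherwise. The sum in the second assertion therefore has expectation at most $\sum_jt_j/L\le KR/L$. That assertion also holds with probability at least $2/3$, so some $\cT$ satisfies both.
\end{proof}

\begin{lemma}\label{lem:det}
Assume \eqref{eq:moment} and Condition~\ref{c:eig}. Let $\cA$ be $\delta$-minimal with $|\cA|\le s$, and let $N\ge2(L_1+1)s$. Then $\wh\cA=\cA$ on $\mathcal E$.
\end{lemma}

\begin{proof}
By \eqref{eq:rem},
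\begin{equation}\label{eq:two}
|\cA\setminus\cC|\le KR(\cC)/\delta,\qquad
R(\cC)\le K^2R(\cC')\quad\text{if }\cC\cap\cA=\cC'\cap\cA .
\end{equation}
We prove by induction that at every visit to Step~1,
\begin{equation}\label{eq:inv}
R(\cC)\le r,\qquad|\cC\setminus\cA|\le m.
\end{equation}
By \eqref{eq:two}, this also gives $|\cA\setminus\cC|\le m$, and hence $\cC=\cA$ when $m=0$. Initially \eqref{eq:inv} holds because $R(\varnothing)=F(\cA)\le s\log(2\tau^2)$. Suppose that it holds with $m\ge1$. Throughout Step~2 we then have $R(\cC)\le r$, $|\cA\setminus\cC|\le m$ and $|\cC\triangle\cA|\le L_1m$, so \eqref{eq:acc} applies.

\smallskip\noindent\textit{Addition.}
Consider one addition, and let $R=R(\cC)$. We claim that the chosen block $\wh\cJ$ satisfies
\begin{equation}\label{eq:contract}
R(\cC\cup\wh\cJ)\le\Bigl(1-\frac1{6K^2}\Bigr)R+7\zeta r.
\end{equation}
This is clear if $\cM=\cA\setminus\cC$ is empty. Otherwise take $\cT$ from Lemma~\ref{lem:seed}, and put $\cJ=\cJ_{\cT}$ and $\cM'=\cM\setminus\cJ$. If $\cM'$ is nonempty, then $|\cJ|=Lm$ and every $j\in\cM'$ has
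\[
\wh z_{\cT}(j)\le\frac{\wh z_{\cT}(\cJ)}{Lm}\le\frac{6KR+\zeta r}{Lm}.
\]
As $|\cM'|\le m$, in all cases
\[
z_{\cT}(\cM')\le2\wh z_{\cT}(\cM')+2\zeta r\le12KR/L+4\zeta r.
\]
Lemma~\ref{lem:seed} now gives $\sum_{j\in\cM'}\deg(j)\le27KR/L+8\zeta r$. By \eqref{eq:add}, $g_{\cC}(\cM\times\cM)\ge R/K$. The weights are symmetric and nonnegative, so
\[
g_{\cC}(\cJ\times\cJ)\ge g_{\cC}(\cM\times\cM)-2\sum_{j\in\cM'}\deg(j)\ge\frac R{2K}-16\zeta r.
\]
The choice of $\wh\cJ$ and two applications of \eqref{eq:acc} yield
\[
g_{\cC}(\wh\cJ\times\wh\cJ)\ge\tfrac13g_{\cC}(\cJ\times\cJ)-\tfrac43\zeta r\ge\frac R{6K}-7\zeta r.
\]
With \eqref{eq:add}, this proves \eqref{eq:contract}. After $\ell$ additions, the current set $\cU$ therefore satisfies
\[
R(\cU)\le e^{-\ell/(6K^2)}r+42K^2\zeta r\le2\varepsilon^2r.
\]

\smallskip\noindent\textit{Deletion.}
Let $\cC'\subset\cU$ be the set kept in Step~3. For $\cJ_1=\cC'\setminus\cA$, \eqref{eq:del} and \eqref{eq:two} give
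\[
w_{\cU}(\cJ_1)\le KR(\cU\setminus\cJ_1)\le K^3R(\cU)\le2K^3\varepsilon^2r.
\]
Hence $|\cJ_1|\varepsilon r/m\le\wh w_{\cU}(\cJ_1)\le4K^3\varepsilon^2r$, that is, $|\cJ_1|\le m/3$. Since $|\cJ_1|$ is an integer, it is at most $\min\{s,\lfloor Kr/(2\delta)\rfloor\}$, which is the next value of $m$.

Let $\cJ_2=(\cA\cap\cU)\setminus\cC'$. For any $\cJ\subset\cJ_2$ with $|\cJ|\le2m$,
\[
w_{\cU}(\cJ)\le2\wh w_{\cU}(\cJ)+2\zeta r\le5\varepsilon r,
\qquad
R(\cU\setminus\cJ)\le R(\cU)+Kw_{\cU}(\cJ)\le6K\varepsilon r\le r.
\]
By \eqref{eq:two}, $|\cJ|\le Kr/\delta$. Also $|\cJ|\le s$, so $|\cJ|\le m$. Thus $\cJ_2$ has no subset of size $m+1$, and we may take $\cJ=\cJ_2$. Then
\[
R(\cC')\le K^2R(\cU\setminus\cJ_2)\le6K^3\varepsilon r=r/2.
\]
This establishes \eqref{eq:inv} at the next visit to Step~1.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume model \eqref{eq:model} and Condition~\ref{c:eig}. There are constants $K_1,c_1>0$ such that, for each $\cU$ with $N\ge K_1\{|\cU|+\log(pH)\}$, there is an event $\mathcal G_{\cU}$ with $\Pr(\mathcal G_{\cU}^c)\le4He^{-c_1N}$ and the following property. Let $\cU=\cC\cup\cJ$ be a partition, and let either
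\begin{itemize}
\item $v=g_{\cC}(E)$ with $E\subset\cC^c\times\cJ$, and $\nu=|E|+(|\cC|+1)\,|\{j:(j,j)\in E\}|$; or
\item $v=w_{\cU}(\cJ)$ and $\nu=|\cJ|(|\cU|+1)$.
\end{itemize}
Then for all $x\ge1$,
\[
\Pr\Bigl(\mathcal G_{\cU}\cap\Bigl\{|\wh v-v|>\frac v2+K_1\frac{x+\sqrt{H\nu x}}n\Bigr\}\Bigr)\le4e^{-x}.
\]
\end{lemma}

The event $\mathcal G_{\cU}$ does not depend on $E$. This matters because we shall take a union over more than $e^N$ sets $E$ in some regimes.

\begin{proof}
Fix one half of slice $h$, and write $\mathbb X_{\cU}=\mathbf 1\mu_{h,\cU}^T+Z\Sigma_{h,\cU}^{1/2}$ with $Z$ standard normal. Call $Z$ \emph{good} if the eigenvalues of $N^{-1}(\mathbf 1,Z)^T(\mathbf 1,Z)$ lie in $[1/2,3/2]$. By (F1), this fails with probability at most $2e^{-c_1N}$. Let $\mathcal G_{\cU}$ be the event that all $2H$ halves are good.

\smallskip\noindent\textit{Columns in $\cU$.}
Let $\phi(Z)$ collect $(\wh B_{h,j})_{j\in\cJ}$ and $\wh V_{h,\cJ\cJ}$, computed given $\cC$, together with $(\wh\omega_{h,j})_{j\in\cJ}$, computed for $\cU$. Up to the order of its entries,
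\[
\wh\omega_{h,j}=(N-|\cU|-2)\,(1,-\wh b^T)/\mathrm{RSS},
\]
where $\wh b$ and $\mathrm{RSS}$ come from regressing $X_j$ on the other variables in $\cU_0$. They are independent, and $\mathrm{RSS}$ is a $\chi^2_{N-|\cU|}$ variable times the residual variance. Normal regression theory therefore shows that $\E\phi$ is the population value.

Every entry of $\phi$ has bounded second moment. For $\wh V_h$ and $N/\mathrm{RSS}$, this follows from Wishart and inverse $\chi^2$ moments. For a least squares coefficient, it suffices to bound the expected diagonal entry of the inverse Gram matrix. For a nonconstant regressor, that entry is a reciprocal residual sum of squares. For the intercept, it is $N^{-1}+\bar x^TS^{-1}\bar x$, where the sample mean $\bar x$ is independent of the centered Wishart matrix $S$ and $\E\|\bar x\|^2\lesssim1$. Both have expectation $\lesssim1/N$. Thus $\E\|\phi\|^2\lesssim p^2$.

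On the good set, $\|\mathbb X_{\cU_0}\|\lesssim\sqrt N$, and $\wh G=N^{-1}\mathbb X_{\cU_0}^T\mathbb X_{\cU_0}$ has eigenvalues $\asymp1$ by \eqref{eq:factor}. For good $Z$ and $Z'$ we have $\|\wh G-\wh G'\|_F\lesssim N^{-1/2}\|Z-Z'\|_F$. By \eqref{eq:lip}, $\phi$ is $O(N^{-1/2})$-Lipschitz on the good set, and its norm there is $O(\sqrt p)$. Extend it by (F2) and project onto a ball of radius $O(\sqrt p)$ that contains these values. The resulting map $\widetilde\phi$ is $O(N^{-1/2})$-Lipschitz everywhere and equals $\phi$ on the good set. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\|\E\widetilde\phi-\E\phi\|^2\lesssim p^2e^{-c_1N}\lesssim1/n
\end{equation}
if $K_1$ is large enough.

\smallskip\noindent\textit{Columns outside $\cU$.}
Write $\mathbb X_{\cU^c}=\mathbb X_{\cC_0}\Gamma_1+\mathbb X_{\cJ}\Gamma_2+\mathbf E$. Here $\|\Gamma_2\|\lesssim1$, and $\mathbf E$ is independent of $Z$, with independent centered normal rows of covariance at most $\tau I$. If $\mathbf R$ is the residual matrix of $\mathbb X_{\cJ}$ on $\mathbb X_{\cC_0}$, then
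\[
\wh V_{h,\cJ\cU^c}=\wh V_{h,\cJ\cJ}\Gamma_2+\frac{\mathbf R^T\mathbf E}{N-|\cC|-1},
\qquad V_{h,\cJ\cU^c}=V_{h,\cJ\cJ}\Gamma_2.
\]
Let $\wh\theta_h=(\phi,\wh V_{h,\cJ\cU^c})$, with population value $\theta_h$. In the formula for $\wh\theta_h$, replace $\phi$ by $\widetilde\phi$ and multiply the term containing $\mathbf E$ by the indicator that $Z$ is good. This changes nothing on the good set. Given $Z$, the modified term is centered normal with covariance $\lesssim I/N$. Condition on $Z$, then use (F3) and \eqref{eq:bias}. We find that $\wh\theta_h=\theta_h+b_h+e_h$ on the good set, where $b_h$ is deterministic and the same for both halves, $e_h$ depends only on the half in question, and
\[
\|b_h\|^2\lesssim1/n,\qquad \log\E e^{\langle a,e_h\rangle}\lesssim\|a\|^2/N\quad\text{for all }a.
\]

\smallskip\noindent\textit{Combining the halves.}
Keep the $\nu$ coordinates that enter $v$, center them across slices, stack them, and divide by $\sqrt H$. On $\mathcal G_{\cU}$ we obtain
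\[
\wh v=\langle\vartheta+b+e^{(1)},\ \vartheta+b+e^{(2)}\rangle,
\qquad\|\vartheta\|^2=v,\qquad\|b\|^2\lesssim1/n.
\]
The vectors $e^{(1)},e^{(2)}\in\mathbb R^{H\nu}$ are independent, and $\E\exp\langle a,e^{(i)}\rangle\le\exp(\sigma^2\|a\|^2/2)$ with $\sigma^2\asymp1/n$. Hence, with probability at least $1-2e^{-x}$,
\[
|\langle\vartheta+b,\,e^{(1)}+e^{(2)}\rangle|\le2\sigma\sqrt x\,\|\vartheta+b\|.
\]
For an independent standard normal vector $\xi$ and $|t|\sigma^2\le1/2$,
\[
\E e^{t\langle e^{(1)},e^{(2)}\rangle}
\le\E e^{t^2\sigma^2\|e^{(1)}\|^2/2}
=\E e^{t\sigma\langle e^{(1)},\xi\rangle}
\le(1-t^2\sigma^4)^{-H\nu/2}\le e^{H\nu t^2\sigma^4}.
\]
Chernoff's bound gives $|\langle e^{(1)},e^{(2)}\rangle|\lesssim\sigma^2(x+\sqrt{H\nu x})$ with probability at least $1-2e^{-x}$. Altogether,
\[
|\wh v-v|\lesssim\sqrt{vx/n}+(x+\sqrt{H\nu x})/n,
\]
and the inequality between arithmetic and geometric means completes the proof.
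\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:det}, it suffices to show that $\Pr(\mathcal E)\ge1-e^{-u}$. There are at most $(p+1)^a\le e^{au}$ sets of at most $a$ predictors, and \eqref{eq:n} gives $N\ge K_0su/2$. For large $K_0$, the events $\mathcal G_{\cU}$ with $|\cU|\le(2L_1+1)s$ therefore all hold with probability at least $1-e^{-u}/2$.

Fix $m$. There are at most $e^{3L_1mu}$ choices of $(\cC,\cJ,\cT)$. We apply Lemma~\ref{lem:conc} with $x=(4L_1+5)mu$, except in (b). Note that $u+\sqrt{Hsu}\le\Psi_k(s)$ for every $k$, and that $m/k_m\le s/k$ and $m/\sqrt{k_m}\le s/\sqrt k$ for $k\ge1$.
\begin{enumerate}
\item[(a)] For $g_{\cC}(\cJ\times\cJ)$, $\sum_{j\in\cJ}g_{jj|\cC}$ and $w_{\cC}(\cJ)$, we have $\nu\lesssim ms$. The additive error is $\lesssim m(u+\sqrt{Hsu})/n$.
\item[(b)] The second term of \eqref{eq:score}, summed over $\cJ$, is the maximum of $\wh g_{\cC}(E)$ over the sets $E=\bigcup_{j\in\cJ}\cI_j\times\{j\}$ with $\cI_j\subset\cC^c\setminus\{j\}$ and $|\cI_j|\le d$. There are at most $e^{L_1mdu}$ such sets, each with $\nu\le L_1md$. Take $x=(4L_1+5)mdu$. The additive error is $\lesssim md(u+\sqrt{Hu})/n$, where $d\lesssim s/k$. Two-sided bounds that hold for every $E$ pass to the maximum.
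\item[(c)] For the third term, $E=\{(i,j)\in\cT\times\cJ:i\ne j\}$ and $\nu\lesssim mk_m$. After multiplication by $m/k_m$, the additive error is $\lesssim m\{mu/k_m+m\sqrt{Hu/k_m}\}/n$.
\item[(d)] If $k=0$, replace (b) and (c) by $E=\cC^c\times\cJ$, for which $\nu\lesssim mp$. The additive error is $\lesssim m(u+\sqrt{Hpu})/n$.
\end{enumerate}
Each error is $\lesssim m\Psi_k(s)/n\le m\delta/K_0$, so \eqref{eq:acc} follows for large $K_0$. At most five families of statistics are involved. Since $e^u\ge4$, the total probability of the exceptional events is at most $\sum_{m\ge1}20e^{-5mu}\le e^{-u}/2$.

Finally, \eqref{eq:n} gives $s\le n$ and $1/\delta\le n$, so there are $O(\log n)$ rounds. For a given $\cC$, the estimates and the first two terms of \eqref{eq:score} cost $O(np^2)$. There are at most $2p^k$ seeds, and each costs a further $O(sp)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:subg} in Section~\ref{sec:subg}}

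By (F1) and a union bound, with probability at least $1-e^{-u}$,
\[
\|\wh G_{h,\cU}-G_{h,\cU}\|\lesssim\eta_N:=\sqrt{su/N}
\]
in all $2H$ halves and for all $|\cU|\le(2L_1+2)s$. Here $\eta_N^2\le2\min(1,\delta)/K_0'$. For large $K_0'$, these sample matrices have eigenvalues $\asymp1$. The corrections for degrees of freedom are factors $1+O(s/N)$. By \eqref{eq:lip}, the matrices of coefficients, residual covariances and inverse second moments formed within any such $\cU$ all have operator-norm error $\lesssim\eta_N$. The same bound holds for the Euclidean error of each row and column.

Let $\cC$ be as in the definition of $\mathcal E$. For $j\notin\cC$ and $\cI\subset\cC^c$ with $|\cI|\le L_1m$, take $\cU=\cC\cup\cI\cup\{j\}$. For $v=g_{\cC}(\cI\times\{j\})$, the Cauchy--Schwarz inequality gives $|\wh v-v|\lesssim\eta_N\sqrt v+\eta_N^2$, and hence
\[
|\wh v-v|\le v/2+O(\eta_N^2).
\]
The same holds for $v=w_{j|\cC}$ with $j\in\cC$.

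For $k=1$ we have $d=Lm\le L_1m$. The quantities $g_{\cC}(\cJ\times\cJ)$ and $w_{\cC}(\cJ)$, and the first two terms of $z_{\cT}(\cJ)$, are thus sums of $O(m)$ such quantities or maxima of them. The third term is zero if $\cT$ is empty. If $\cT=\{i\}$, it equals $m\,g_{\cC}((\cJ\setminus\{i\})\times\{i\})$ by symmetry. Every additive error is therefore $O(m\eta_N^2)$. For large $K_0'$ the event $\mathcal E$ holds, and Lemma~\ref{lem:det} applies.\qed

\subsection{Proof of Theorem~\ref{thm:lower} and its corollaries in Section~\ref{sec:lower}}

\noindent\textit{The mixture.}
Let $q=\lfloor s/2\rfloor$ and $p'=\lfloor p/2\rfloor$. By (F1), there is an absolute constant $a\ge1$ such that at least half of all $q\times q$ sign matrices have norm at most $a\sqrt q$. Draw $W_1,\dots,W_{\lfloor H/2\rfloor}$ independently and uniformly from these matrices. Independently, draw uniform $q$-subsets $\cA_1\subset\{1,\dots,p'\}$ and $\cA_2\subset\{p'+1,\dots,2p'\}$, and put $\cA=\cA_1\cup\cA_2$.

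Let $\delta_0=1/(8a^2)$ and $\gamma^2=2\delta/q$. In slice $h$, let $\bX\sim\MVN(0,I+\Delta_h)$. For $h\in\{2l-1,2l\}$, the symmetric matrix $\Delta_h$ has block $(-1)^h\gamma W_l$ on $\cA_1\times\cA_2$, its transpose on $\cA_2\times\cA_1$, and zeros elsewhere. If $H$ is odd, let $\Delta_H=0$.

Since $\|\Delta_h\|\le1/2$, Condition~\ref{c:eig} holds with $\tau=2$. The pooled covariance matrix is $I$. In a paired slice, the variance of a relevant predictor given the opposite group is $1-q\gamma^2$, and further conditioning can only reduce it. At least two thirds of the slices are paired, so $D^*_{j|\cA\setminus\{j\}}\ge\frac23q\gamma^2\ge\delta$. The mixture $P$ is therefore supported on $\Theta(s,\delta)$.

\smallskip\noindent\textit{A generating function.}
Let $\cL_{\cA}$ be the likelihood ratio with respect to $Q$ given $\cA$, averaged over the $W_l$. For two supports $\cA$ and $\cA'$, let $c_i$ be the inner product in $L^2(Q)$ of the degree-$i$ Hermite components of $\cL_{\cA}$ and $\cL_{\cA'}$. By orthogonal projection,
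\begin{equation}\label{eq:adv}
1+\Adv_D^2=\E_{\cA,\cA'}\sum_{i\le D}c_i,
\end{equation}
where the two supports are independent.

Only Hermite polynomials in the columns $\cA\cap\cA'$ contribute to $c_i$. The law of $W_l$ is invariant under permutations of rows and of columns, so these columns of the data have the same law given $\cA$ as given $\cA'$. Their Hermite coefficients agree. Hence $c_i$ is a sum of squares, and $c_i\ge0$.

For $0<t\le1$, let $\Phi(t)=\sum_it^{i/2}c_i$. Replacing each observation $\bX$ by $\sqrt t\,\bX+\sqrt{1-t}\,\mathbf Z$, with independent standard normal $\mathbf Z$, multiplies the degree-$i$ component of the likelihood ratio by $t^{i/2}$. It also replaces $\Delta_h$ by $t\Delta_h$. A normal integral shows that the likelihood ratios of $\MVN(0,I+t\Delta)$ and $\MVN(0,I+\Delta')$ have inner product $\det(I-t\Delta\Delta')^{-1/2}$.

Let $W_\circ$ and $W_\circ'$ be the restrictions of two independent sign matrices, placed on $\cA_1\times\cA_2$ and $\cA_1'\times\cA_2'$, to their common rows and columns. The product $\Delta_h\Delta_h'$ is block diagonal. In a paired slice, each of its two blocks contributes a factor $\det(I-t\gamma^2W_\circ W_\circ'^T)$ to $\det(I-t\Delta_h\Delta_h')$. A pair of slices contains $2n/H$ observations, so
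\[
\Phi(t)=\bigl\{\E\det(I-t\gamma^2W_\circ W_\circ'^T)^{-2n/H}\bigr\}^{\lfloor H/2\rfloor}.
\]

Let $v=|\cA\cap\cA'|$, and let $b\le v^2/4$ be the number of entries of $W_\circ$. For $\|M\|\le1/4$, the power series of the logarithm and the bound $|\tr M^i|\le\|M\|_F^2\|M\|^{i-2}$, $i\ge2$, give $-\log\det(I-M)\le\tr M+\|M\|_F^2$. The matrix $M=t\gamma^2W_\circ W_\circ'^T$ has $\|M\|\le2a^2\delta\le1/4$ and $\|M\|_F^2\le2a^2\delta\,t^2\gamma^2b$. With $y=2tn\gamma^2/H$, it follows that
\[
\log\Phi(t)\le\frac H2\Bigl\{\log\E e^{y\langle W_\circ,W_\circ'\rangle}+2a^2\delta\,tyb\Bigr\}.
\]
The logarithm on the right is nonnegative and at most $yb$. It is also at most $y^2b$. Indeed, the law of $W_l$ is symmetric and has density at most $2$ with respect to independent signs, so
\[
\E e^{y\langle W_\circ,W_\circ'\rangle}=1+\E\{\cosh(y\langle W_\circ,W_\circ'\rangle)-1\}\le1+2(e^{y^2b/2}-1)\le e^{y^2b}.
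\]
Using $t\le1$ and $\gamma^2\le6\delta/s$, we conclude that, for a suitable $K_*$,
\begin{equation}\label{eq:Phi}
\log\Phi(t)\le tb\min\Bigl\{\tfrac54n\gamma^2,\ \frac{2n^2\gamma^4}H+2a^2\delta n\gamma^2\Bigr\}\le t\Lambda v^2.
\end{equation}

\smallskip\noindent\textit{Truncation and averaging.}
Taking $t=1$ gives $\sum_ic_i\le e^{s\Lambda v}$. For finite $D$, put $x=v\sqrt{\Lambda/D}$ and $t=(1+x)^{-2}$. Since $c_i\ge0$, \eqref{eq:Phi} gives
\[
\sum_{i\le D}c_i\le t^{-D/2}\Phi(t)\le\exp\Bigl\{D\log(1+x)+\frac{Dx^2}{(1+x)^2}\Bigr\}\le e^{2Dx}=e^{2v\sqrt{D\Lambda}}.
\]
By \eqref{eq:adv}, $1+\Adv_D^2\le\E e^{\theta v}$ with $\theta=\min(2\sqrt{D\Lambda},s\Lambda)$. The overlap $v$ is a sum of two independent hypergeometric variables, each with mean $q^2/p'$. Their moment generating functions are bounded by those of the corresponding binomial variables [Hoeffding (1963), Theorem~4]. Hence
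\[
\E e^{\theta v}\le\exp\{(2q^2/p')(e^\theta-1)\}\le\exp\{(2s^2/p)(e^\theta-1)\}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
Put $y=n\delta/s$. The assumptions give $\Lambda\le K_*\min(y,2y^2/H)$ and $y\le2c\max(u/k,\sqrt{Hu/k})$. Thus $\Lambda\le8K_*cu/k$ if $c\le1$. Since $u\le2\log p$, a small $c$ ensures that $\Lambda\le\epsilon^2\log p/(4k)$. Then $2\sqrt{D\Lambda}\le\epsilon\log p$ for $D=k\log p$, and $s\Lambda\le\epsilon\log p$ if $k=s$. In either case the bound in Theorem~\ref{thm:lower} is at most $\exp(2p^{-\epsilon})-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
For (i), apply Theorem~\ref{thm:main} with $u=\log(pH)$, taking $k=1$ if $\eta\le\rho/2$ and $k=0$ otherwise. In (ii) we have $\kappa>0$, so $\delta\le\delta_0$ for large $n$. Apply Theorem~\ref{thm:lower} with $s'=\min(s,\lfloor\sqrt p\rfloor)$ in place of $s$. Then $s'^2/p\le1$ and $\Lambda=O(n^{1-\kappa-\min(\eta,\rho/2)})$, so $n^c\Lambda\to0$ for small $c>0$.
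\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt} in Section~\ref{sec:impl}}

Let $K_0''\ge4K_0$. One of the two runs with $s'=s$ has $\delta'\le\delta$, and it satisfies \eqref{eq:n} with $n/2$ observations. Thus $\cA$ is a candidate with probability at least $1-e^{-u}$.

Condition on the first part of the data. There are at most $2p$ candidates, and a union $\cU$ of two of them has size at most $n/(2K_0Hu)$. We may assume that $K_0$ was chosen large enough for Lemma~\ref{lem:conc} to apply to these sets on the second part. Take $x=6u$, and use a union bound over at most $4p^2$ sets $\cU$ and $4p^3$ pairs $(\cU,j)$. With probability at least $1-e^{-u}$, all these pairs satisfy
\[
|\wh w_{j|\cU}-w_{j|\cU}|\le w_{j|\cU}/2+\lambda_{\cU}.
\]

Suppose that both events hold. If $\cU\supset\cA$ and $j\in\cU\setminus\cA$, then $w_{j|\cU}=0$ by Proposition~\ref{prop}. Hence $\cA$ is not refuted. Any other candidate $\cC$ with $|\cC|\le|\cA|$ omits some $j\in\cA$. For $\cU=\cC\cup\cA$, Proposition~\ref{prop} gives
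\[
w_{j|\cU}\ge R(\cU\setminus\{j\})/K\ge\delta/K^2.
\]
Since $|\cU|\le2s$ and $u+\sqrt{Hsu}\le\min\{\Psi_0(s),\Psi_{\min(k,s)}(s)\}$, we have $\lambda_{\cU}<\delta/(4K^2)$ for large $K_0''$. Then $\wh w_{j|\cU}>\lambda_{\cU}$, so $\cC$ is refuted. Therefore $\cA$ is the unique smallest unrefuted candidate.\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford Univ. Press.
\item Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. \emph{Ann. Statist.} \textbf{49}.
\item Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} \textbf{24}.
\item Fan, Y., Kong, Y., Li, D. and Zheng, Z. (2015). Innovated interaction screening for high-dimensional nonlinear classification. \emph{Ann. Statist.} \textbf{43}.
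\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}.
\item Holtzman, G., Soffer, A. and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. In \emph{Conference on Learning Theory}.
\item Hopkins, S. B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. Ph.D. thesis, Cornell Univ.
\item Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. \emph{Ann. Statist.} \textbf{42} 1751--1786.
\item Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. \emph{J. Mach. Learn. Res.} \textbf{19}.
\item Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. \emph{IEEE Trans. Inform. Theory} \textbf{61}.
\item Krauthgamer, R., Nadler, B. and Vilenchik, D. (2015). Do semidefinite relaxations solve sparse PCA up to the information limit? \emph{Ann. Statist.} \textbf{43}.
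\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.
\item Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} \textbf{35}.
\item Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. \emph{Ann. Statist.} \textbf{40}.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} \textbf{86}.
\item Li, Y. and Liu, J. S. (2019). Robust variable and interaction selection for logistic regression and general index models. \emph{J. Amer. Statist. Assoc.} \textbf{114}. Preprint arXiv:1611.08649.
\item Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. \emph{Ann. Statist.} \textbf{46}.
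\item Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\item Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. Preprint.
\item Needell, D. and Tropp, J. A. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.} \textbf{26}.
\item Neykov, M., Lin, Q. and Liu, J. S. (2016). Signed support recovery for single index models in high-dimensions. \emph{Ann. Math. Sci. Appl.} \textbf{1}.
\item Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} \textbf{62}.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press.
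\item Yu, Z., Dong, Y. and Zhu, L.-X. (2016). Trace pursuit: A general framework for model-free variable selection. \emph{J. Amer. Statist. Assoc.} \textbf{111}.
\item Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. \emph{Biometrika} \textbf{101}.
\end{list}}

\end{document}
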